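# Active Learning in Misspecified Linear Regression: Exact Gains over the Full-Expectation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama (2006) proved that conditioning on the $n$ training inputs improves the prediction of the single-trial generalization error of importance-weighted least squares (WLS), provided that the model error $\delta$ is $o(n^{-1/4})$. We remove the restriction on $\delta$ and extend the comparison from the predicted error to the actual error. First, a corrected conditional criterion attains the largest possible uniform gain in mean squared prediction error, over all square-integrable targets. Second, for any regular input density $p$ we construct a batch method whose expected generalization error is that of WLS with $n$ replaced by $(\sqrt n+\tau_p)^2+O(1)$, simultaneously for all targets and noise levels. The constant $\tau_p$ is explicit, and no sequential or nonlinear learner can improve it. Third, we determine the second-order minimax error over all learners for $n^{-1/2}\ll\delta\ll n^{-1/4}$ and for $n^{-1/4}\ll\delta\ll1$. In the first range, the optimal gain is of larger order than that of Sugiyama's ALICE algorithm, and exceeds that of every batch linear method.

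**Keywords:** Active Learning, Single-Trial Generalization Error, Model Misspecification, Importance Weighting, Second-Order Optimality.

## 1. Introduction

An active learner chooses where to observe an unknown function. If the model is misspecified, this choice makes ordinary least squares inconsistent, and the usual remedy is importance weighting. The *full-expectation* approach then selects the input density by minimizing the error averaged over both inputs and noise (Wiens, 2000; Kanamori and Shimodaira, 2003; Nie et al., 2018; Azriel, 2023).

Sugiyama (2006) proposed averaging over the noise only. His main result (Lemma 4 there) says that this *conditional* criterion predicts the single-trial error at least as well as Wiens's criterion, if $\delta=o(n^{-1/4})$ and terms of order $o_p(n^{-3})$ are ignored. Sugiyama and Nakajima (2009) carried the approach over to pool-based sampling. This leaves two questions: what happens for larger $\delta$, and how much can be gained in the generalization error itself?

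**Single-Trial Prediction:** Theorem 1 shows that the condition $\delta=o(n^{-1/4})$ is necessary for the original statement. In mean square, however, the conditional criterion wins for $\delta$ up to a constant multiple of the noise level. After a small correction it wins for every $\delta$, by the optimal amount.

**From Predicted Error to Actual Error:** Our main result, Theorem 2, gives a method that adapts its weights to the realized inputs. Relative to WLS, it multiplies the expected error on every target by $1-2\tau_p/\sqrt n+O(1/n)$. It needs neither $\delta$ nor the noise level. A lower bound, valid for every $n$ and all sequential learners, matches the constant.

**The Threshold $n^{-1/4}$:** More can be gained when a bound on $\delta$ is known. Theorem 3 gives the exact leading gain and shows that $n^{-1/4}$ is a threshold of the learning problem itself. Below it, Wiens's optimal variance can be beaten in the worst case. Above it, no learner attains that value.

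**Origins of the Techniques:** The construction uses calibration on auxiliary functions (Deville and Särndal, 1992) and a bias correction in the spirit of Nagar (1959). The lower bounds combine the van Trees inequality (Gill and Levit, 1995) with random step functions, as in Bakhvalov (1959). Errors of the form $(\sqrt n+1)^{-2}$ are classical for bounded means and integrals (Hodges and Lehmann, 1950; Mathé, 1995). The use of Dirichlet eigenfunctions in second-order minimax estimation is due to Levit (1981) and Bickel (1981). Sudijono et al. (2026) recently applied a related strategy to randomized experiments.

**Organization:** Section 2 derives the criteria and methods, Section 3 compares them with earlier ones, and Section 4 works out examples. Section 5 concludes. Proofs are in the appendices.

## 2. Derivation of New Criteria and Methods

We first fix the setting and give an expansion that is uniform in the target. The three theorems follow.

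### 2.1 Problem Formulation

Let $q$ be a known, strictly positive test density on a Euclidean domain $\mathcal X$, and write $dq=q(x)dx$. We observe $y_i=f(x_i)+\varepsilon_i$ for $i=1,\dots,n$, where $f\in L^2(q)$. The noise is i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment.

The model is $\varphi(x)^\top\alpha$ with $\alpha\in\mathbb R^b$. After a change of basis, $\int\varphi\varphi^\top dq=I$. We put $\rho(x)=\|\varphi(x)\|$ and assume $\rho>0$. Norms of vectors and matrices are Euclidean and Frobenius norms. Define

$$\alpha^*=\int\varphi f\,dq,\qquad h=f-\varphi^\top\alpha^*,\qquad \delta=\|h\|_{L^2(q)}.$$

The generalization error of $\widehat\alpha$, without the unavoidable term $\delta^2$, is $G=\|\widehat\alpha-\alpha^*\|^2$. A *learner* may be randomized, may choose each $x_i$ after seeing the earlier labels, and may output any measurable $\widehat\alpha$.

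For a strictly positive training density $p$, put

$$w=p/q,\qquad m=\rho^2/w,\qquad \mathcal V_p(f)=\int m\,(\sigma^2+h^2)\,dq .$$

We call $p$ *regular* if $m$ and $\rho/w$ are bounded. Wiens's optimal density is

$$p^*=\rho q/A,\qquad A=\int\rho\,dq,$$

and it is regular whenever $\rho$ is bounded.

Unless stated otherwise, $n$ is sufficiently large. This threshold and the constants in $O(\cdot)$ may depend on $(\varphi,q,p)$, but never on $f$. In Theorems 1 and 2 they do not depend on the noise either.

### 2.2 Weighted Learning with Instruments

Let $\eta$ and $\xi$ be vector-valued functions of the same dimension with

$$\int\eta\xi^\top dq=I,\qquad \|\eta\|\,\|\xi\|\le Kw. \tag{1}$$

A subscript $i$ denotes evaluation at $x_i$. Draw $x_1,\dots,x_n$ independently from $p$, and let $\widehat M=\frac1n\sum_i\eta_i\xi_i^\top/w_i$. We redraw the inputs until the event

$$\mathcal E=\{\|\widehat M-I\|\le 1/2\}$$

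occurs. This *screening* costs no labels and ensures that moments exist. Define

$$\widehat\theta=\widehat M^{-1}\frac1n\sum_{i=1}^n\frac{\eta_iy_i}{w_i},\qquad 
\widetilde\theta=\widehat\theta+\frac1{n^2}\sum_{i=1}^n\frac{\xi_i^\top\eta_i}{w_i^2}\,\eta_i\,(y_i-\xi_i^\top\widehat\theta). \tag{2}$$

Both estimate $\theta=\int\eta f\,dq$. Put $h_0=f-\xi^\top\theta$ and

$$\Omega=\int\frac{\eta\eta^\top}{w}(\sigma^2+h_0^2)\,dq,\qquad v=\operatorname{tr}\Omega .$$

**Lemma 1** *Assume (1) and $v<\infty$; here $\sigma=0$ is allowed. A draw is rejected with probability $O(n^{-1})$. Both $\widehat\theta-\theta$ and $\widetilde\theta-\theta$ have second-moment matrix $\Omega/n+O(vn^{-2})$, and*

$$\mathbb E\widehat\theta-\theta=O(\sqrt v\,n^{-1}),\qquad \mathbb E\widetilde\theta-\theta=O(\sqrt v\,n^{-3/2}).$$

*The constants depend only on $K$ and the dimension of $\theta$.*

WLS is $\widehat\theta$ with $\eta=\xi=\varphi$. We always screen it, which changes no statement about convergence in probability. Its error $G_W$ satisfies

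$$\mathbb E\,G_W=\frac{\mathcal V_p(f)}{n}\bigl(1+O(n^{-1})\bigr). \tag{3}$$

The leading term is that of Kanamori and Shimodaira (2003).

### 2.3 Prediction of Single-Trial Generalization Error

Write the WLS estimate as $L_Wy$, and let $T=\int\varphi\varphi^\top w^{-1}dq$. The criteria of Sugiyama and Wiens are

$$J=\operatorname{tr}(L_WL_W^\top),\qquad J_W=n^{-1}\operatorname{tr}T .$$

More generally, a *criterion* is any function $\widehat J$ of the inputs. Its gain over $J_W$ is

$$\mathcal D(\widehat J)=\mathbb E_\varepsilon(\sigma^2J_W-G_W)^2-\mathbb E_\varepsilon(\sigma^2\widehat J-G_W)^2,$$

where $\mathbb E_\varepsilon$ averages over the noise only. Sugiyama's result is that $\mathcal D(J)\ge-o_p(n^{-3})$ if $\delta=o(n^{-1/4})$. Define

$$\nu=\operatorname{Var}_p\bigl(\rho^2/w^2-2\varphi^\top T\varphi/w\bigr).$$

**Theorem 1** *Let $p$ be regular, with $\nu>0$. There are constants $c_0,c_1>0$ such that the following hold.*

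*(i) For every $f\in L^2(q)$,*

$$\bigl|n^3\,\mathbb E\mathcal D(J)-\sigma^4\nu\bigr|\le c_0\bigl(\sigma^2\delta^2+\sigma^4n^{-1/2}\bigr).$$

*In particular, $J$ is strictly better than $J_W$ in mean square whenever $\delta^2\le\nu\sigma^2/(2c_0)$.*

*(ii) The criterion $J_+=J+c_1n^{-2}$ satisfies*

$$\inf_{f\in L^2(q)}\mathbb E\mathcal D(J_+)=\sigma^4\bigl(\nu+O(n^{-1/2})\bigr)n^{-3}.$$

*For every criterion, this infimum is at most $\sigma^4(\nu+O(n^{-1/2}))n^{-3}$.*

*(iii) Fix $\sigma$ and $r=h/\delta$, and let $\sqrt n\,\delta^2/\sigma^2\to t\in[0,\infty]$. Then $\Pr(\mathcal D(J)<0)$ converges. Its limit is zero exactly when $t=0$, and is $1/2$ when $t=\infty$. For $t>0$, the negative part of $\mathcal D(J)$ is not $o_p(n^{-3})$. In contrast, for every target and every realization of the inputs,*

$$\mathcal D(\max\{J,J_W\})\ge\sigma^4\max\{J-J_W,0\}^2 .$$

### 2.4 Active Learning with a Uniformly Smaller Error

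We now improve the error itself. For a regular $p$, define

$$\chi=\frac{\varphi}{m},\qquad S=\int\varphi\chi^\top dq,\qquad \chi^\perp=\chi-S\varphi,$$

$$C_p=\int m\,\chi^\perp\chi^{\perp\top}dq,\qquad \tau_p=\operatorname{tr}\bigl(C_p^{1/2}\bigr). \tag{4}$$

Rotate the basis so that $C_p=\operatorname{diag}(\tau_1^2,\dots,\tau_k^2,0,\dots,0)$ with all $\tau_j>0$. For $j\le k$, put

$$e_j=\chi_j^\perp/\tau_j,\qquad g_j=me_j-\varphi^\top\!\int\varphi\,me_j\,dq .$$

Let $E$ be the $b\times k$ matrix that pads a vector with zeros, and define

$$t_n=\frac1{\sqrt n+\tau_p},\qquad \psi=\varphi-t_nEg,\qquad Z=\int\frac{\|\psi\|^2}{m}dq,\qquad p_n=\frac{\|\psi\|^2}{Zm}\,q. \tag{5}$$

The proposed method is as follows.

> **Input:** A regular density $p$.
>
> 1. Compute $e$, $g$ and $p_n$. Put $\eta=(\varphi,g)$ and $\xi=(\varphi,e)$.
> 2. Draw and screen $n$ inputs from $p_n$, using $p_n/q$ in place of $w$.
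> 3. Observe the labels and compute $\widetilde\theta=(\widetilde\alpha,\widetilde\beta)$ by (2), with the same replacement.
>
> **Output:** $\widehat\alpha=\widetilde\alpha-t_nE\widetilde\beta$.

Calibration on the realized inputs removes the sampling error caused by $k$ components of the residual. The output step spends exactly this saving on a bias. In exchange, it reduces the variance caused by the noise and by the rest of the residual.

**Theorem 2** *Let $p$ be regular.*

*(i) Uniformly over $f\in L^2(q)$ and $\sigma$, the proposed method satisfies*

$$\mathbb E\,G=\frac{\mathcal V_p(f)}{(\sqrt n+\tau_p)^2}\bigl(1+O(n^{-1})\bigr)
=\Bigl(1-\frac{2\tau_p}{\sqrt n}+O(n^{-1})\Bigr)\mathbb E\,G_W .$$

*(ii) For Gaussian noise of any known variance, every $n\ge1$ and every learner,*

$$\sup_{f\in L^2(q)}\frac{\mathbb E\,G}{\mathcal V_p(f)}\ge\frac1{(\sqrt n+\tau_p)^2}.$$

Thus $n$ labels do the work of $n+2\tau_p\sqrt n+O(1)$ WLS labels on every target. This is optimal up to a bounded number of labels.

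The gain vanishes only in special cases. If $\tau_p=0$, then $1/m(x)$ is an eigenvalue of $S$ for almost every $x$. When $m$ is continuous on a connected open domain, $m$ must then be constant. In that setting, $\tau_p=0$ holds exactly for the leverage density $p=\rho^2q/b$.

### 2.5 Active Learning with a Known Bound on Model Error

Now let $\rho$ be bounded, with essential supremum $\rho_{\max}$. Let the noise be Gaussian with fixed, known $\sigma$, and let $\delta$ denote a known upper bound on the model error. The minimax error is

$$R_n(\delta)=\inf_{\text{learners}}\ \sup_{f:\,\|h\|_{L^2(q)}\le\delta}\mathbb E\,G .$$

Put

$$u=\varphi/\rho,\qquad u^\perp=u-\Bigl(\int u\varphi^\top dq\Bigr)\varphi,\qquad C_*=\int u^\perp u^{\perp\top}dq .$$

Assume $C_*\ne0$. This holds, for example, if $\rho$ is continuous and nonconstant on a connected open domain. Let $\gamma_1,\dots,\gamma_k$ be the positive eigenvalues of $C_*$. Let $\lambda$ be the first Dirichlet eigenvalue of $-\sum_j\gamma_j\partial_j^2$ on the unit ball of $\mathbb R^k$.

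**Theorem 3** *Under these assumptions:*

*(i) For all $n\ge1$ and $\delta>0$,*

$$R_n(\delta)\ge\frac{\sigma^2A^2}{n+4\lambda\sigma^2/\delta^2}.$$

*(ii) If $n\delta^2\to\infty$ and $n\delta^4\to0$, then*

$$R_n(\delta)=\frac{\sigma^2A^2}{n}-\bigl(4\lambda+o(1)\bigr)\frac{\sigma^4A^2}{n^2\delta^2}.$$

*(iii) If $n\delta^4\to\infty$ and $\delta\to0$, then*

$$R_n(\delta)=\frac{\sigma^2A^2}{n}+\bigl(A\rho_{\max}+o(1)\bigr)\frac{\delta^2}{n}.$$

A batch method attains (ii). It samples from $p^*$, fits $k$ extra basis functions by WLS, and corrects the estimate by a nonlinear function of their coefficients (Appendix D).

## 3. Relation to Existing Methods

We compare the results with three groups of methods.

### 3.1 Active Learning with WLS: Full-Expectation Approach

Wiens (2000) minimizes the noise part of $\mathcal V_p(f)$, obtaining $p^*$ and the value $\sigma^2A^2$. Kanamori and Shimodaira (2003) estimate $\mathcal V_p(f)$ from pilot labels and minimize the estimate. Nie et al. (2018) and Azriel (2023) minimize its supremum over a ball of residuals.

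**Comparison with the Proposed Method:** These works optimize the leading term of (3). Theorem 2 improves on WLS with any fixed regular density that has $\tau_p>0$, on every target. This includes Azriel's minimax designs for polynomial regression, except in the low-noise case where they equal the leverage density. For that density, Theorem 2(ii) shows that a uniform relative improvement can only be $O(1/n)$.

### 3.2 Active Learning with WLS: Conditional-Expectation Approach

ALICE draws one input set from each density in a fixed finite family and keeps the set with the smallest $J$.

**Comparison with the Proposed Method:** Suppose the densities are regular. The Cauchy–Schwarz inequality gives $J_W\ge A^2/n$, and Eq. (9) in Appendix B gives $\mathbb E|J-J_W|=O(n^{-3/2})$. Hence, for every target,

$$\mathbb E\,G_{\mathrm{ALICE}}\ge\sigma^2\,\mathbb E\min_pJ(p)\ge\sigma^2\bigl(A^2/n-O(n^{-3/2})\bigr).$$

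Throughout the range of Theorem 3(ii), $n^{-3/2}=o(n^{-2}\delta^{-2})$. ALICE therefore obtains a vanishing fraction of the gain available to a learner who knows $\delta$ and $\sigma$.

### 3.3 Active Learning with General Linear Estimators

Leverage sampling, spectral sparsification and volume sampling give guarantees with explicit dependence on $b$, already for $n$ of order $b\log b$ or $b$ (Cohen and Migliorati, 2017; Chen and Price, 2019; Dereziński et al., 2022; Chkifa and Dolbeault, 2024). With a fixed label budget, these are *batch linear* methods: $\widehat\alpha=Ly$, where the inputs and $L$ are chosen without labels.

**Lemma 2** *In the setting of Theorem 3, put $\tau_*=\sum_j\sqrt{\gamma_j}$. Every batch linear method has worst-case expected error at least*

$$\frac{\sigma^2A^2}{n+\tau_*^2\sigma^2/\delta^2}.$$

*Moreover, $\tau_*^2<4\lambda$.*

**Comparison with the Proposed Method:** In the range of Theorem 3(ii), our nonlinear method has a strictly better second-order constant than every batch linear method. Our upper bounds hold for fixed $b$, so they do not replace the cited results when $n$ is comparable to $b$.

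## 4. Analytical Examples

**Regression through the Origin:** Let $q$ be uniform on $(0,1)$ and let $\varphi(x)=\sqrt3\,x$. Then $A^2=3/4$ and $p^*(x)=2x$. For this density,

$$m=3x/2,\qquad \chi^\perp=(2-3x)/\sqrt3,\qquad \nu=9/32,\qquad \tau_{p^*}^2=1/8 .$$

The method of Section 2.4 thus gains $\sqrt{n/2}+O(1)$ labels on every target. Also $\gamma_1=1/4$ and $4\lambda=\pi^2/4$. In the range of Theorem 3(ii), the optimal gain is therefore asymptotically at least $\pi^2$ times that of any batch linear method.

**Constant Model:** For $\varphi=1$, WLS is self-normalized importance sampling. A density is regular when $q/p$ is bounded, and $\tau_p^2=\int q^2/p\,dx-1$.

**Gaussian Inputs:** The toy problem of Sugiyama (2006) has a Gaussian test density and a quadratic model. Every Gaussian candidate wider than the test density is regular and has nonconstant $m$. Theorem 2 gives a strict improvement for each of them.

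## 5. Conclusions

The advantage of using the realized inputs is not confined to nearly correct models. It persists for arbitrary model error, both in predicting the single-trial error and in the expected error itself, and we found its optimal uniform size in both cases. The rate $n^{-1/4}$ marks the point at which misspecification starts to cost more than any learner can recover.

Three cases remain open. Theorem 3 does not give the constant when $\delta$ is exactly of order $n^{-1/4}$. Regularity excludes Wiens's density for unbounded basis functions. Finally, we have not tracked the remainder terms as $b$ grows.

## Appendix A. Proof of Lemma 1

Bars denote sample means, and $\mathbb E_0$ denotes expectation without screening.

We start with a counting bound. Let $(Y_i,s_i)$ be i.i.d. and centered, with $Y_i$ bounded and $\mathbb E_0\|s_i\|^2=v$. If $\Pi$ is a product of $j$ coordinates of $\bar Y$ and $l\le2$ coordinates of $\bar s$, then

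$$\mathbb E_0\Pi=O\bigl(v^{l/2}n^{-\lceil(j+l)/2\rceil}\bigr). \tag{6}$$

Indeed, after expanding the means, a term has zero expectation unless each of its sample indices occurs at least twice. There are $O(n^{\lfloor(j+l)/2\rfloor})$ such terms, each of size $O(v^{l/2}n^{-j-l})$.

Now put

$$a_i=\frac{\eta_i\xi_i^\top}{w_i}-I,\qquad s_i=\frac{\eta_i(h_0(x_i)+\varepsilon_i)}{w_i},\qquad \ell_i=\frac{\xi_i^\top\eta_i}{w_i}.$$

Both $a_i$ and $s_i$ are centered, $a_i$ and $\ell_i$ are bounded, and $\mathbb E_0s_is_i^\top=\Omega$. Chebyshev's inequality gives $\Pr(\mathcal E^c)=O(1/n)$.

On $\mathcal E$ we have $\Delta:=\widehat\theta-\theta=(I+\bar a)^{-1}\bar s$. Consequently,

$$\mathbf 1_{\mathcal E}\Delta=\bar s-\bar a\bar s+R,\qquad \|R\|\le6\|\bar a\|^2\|\bar s\|.$$

On $\mathcal E$ the bound holds because $R=\bar a^2(I+\bar a)^{-1}\bar s$. Off $\mathcal E$ it holds because $\|\bar a\|>1/2$. By (6),

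$$\mathbb E_0\|R\|^2=O(v/n^3),\qquad \mathbb E_0\|\bar a\bar s\|^2=O(v/n^2),\qquad \mathbb E_0[\bar a\bar s\bar s^\top]=O(v/n^2).$$

Since $a_is_i=\ell_is_i-s_i$, we also have $\mathbb E_0[\bar a\bar s]=\mu/n$, where $\mu=\mathbb E_0[\ell_1s_1]=O(\sqrt v)$. Apply the Cauchy–Schwarz inequality to the terms containing $R$, and divide by $\Pr(\mathcal E)$. This gives

$$\mathbb E\Delta=-\mu/n+O(\sqrt v\,n^{-3/2}),\qquad \mathbb E\Delta\Delta^\top=\Omega/n+O(v/n^2). \tag{7}$$

Finally,

$$\widetilde\theta-\widehat\theta=\frac1n\,\overline{\ell s}-\frac1n\,\overline{\ell(a+I)}\,\Delta=\frac\mu n+R',\qquad \mathbb E\|R'\|^2=O(v/n^3).$$

The term $\mu/n$ cancels the leading bias in (7). By (7) and Cauchy–Schwarz, the correction changes the second moment by $O(v/n^2)$. ∎

## Appendix B. Proof of Theorem 1

Put $a_i=\varphi_i\varphi_i^\top/w_i-I$, $a_i'=\varphi_i\varphi_i^\top/w_i^2-T$ and $s_i=\varphi_ih(x_i)/w_i$. These are centered, and $Y_i=(a_i,a_i')$ is bounded by regularity. Let

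$$v_0=\mathbb E_0\|s_i\|^2=\int mh^2dq=O(\delta^2).$$

On $\mathcal E$ we have

$$nJ=\operatorname{tr}\bigl[(I+\bar a)^{-2}(T+\bar a')\bigr],\qquad \mathbb E_\varepsilon G_W=\sigma^2J+B,\qquad B=\|(I+\bar a)^{-1}\bar s\|^2 .$$

Write $d=J-J_W$. The conditional variance of $G_W$ cancels in the definition of $\mathcal D$, so

$$\mathcal D(\widehat J)=(\sigma^2d+B)^2-\bigl(\sigma^2(J-\widehat J)+B\bigr)^2. \tag{8}$$

Let $\zeta_i=\operatorname{tr}a_i'-2\operatorname{tr}(Ta_i)$, which has mean zero and variance $\nu$. On $\mathcal E$,

$$nd=\bar\zeta+O(\|\bar Y\|^2),\qquad B=\|\bar s\|^2\bigl(1+O(\|\bar Y\|)\bigr).$$

It follows that

$$\mathbf 1_{\mathcal E}(nd)^2=\bar\zeta^2+O(\|\bar Y\|^3),\qquad 
\mathbf 1_{\mathcal E}\,ndB=\bar\zeta\|\bar s\|^2+O(\|\bar Y\|^2\|\bar s\|^2).$$

These two relations also hold off $\mathcal E$, where $\|\bar Y\|>1/2$. By (6) and $\mathbb E_0\|\bar Y\|^3\le(\mathbb E_0\|\bar Y\|^4)^{3/4}$,

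$$\mathbb E\,d^2=\nu n^{-3}+O(n^{-7/2}),\qquad |\mathbb E[dB]|\le c\,v_0n^{-3} \tag{9}$$

for a constant $c>0$.

**Part (i):** Eq. (8) gives $\mathcal D(J)=\sigma^4d^2+2\sigma^2dB$. Now apply (9).

**Part (ii):** Eq. (8) gives

$$\mathcal D(J_+)=\sigma^4d^2+2\sigma^2(d+c_1n^{-2})B-\sigma^4c_1^2n^{-4}.$$

Lemma 1 without noise shows that $\mathbb EB\ge v_0/(2n)$. With $c_1=2c$, the middle term therefore has nonnegative expectation for every $f$. Conversely, if $h=0$ then $B=0$, and (8) gives $\mathcal D(\widehat J)\le\sigma^4d^2$ for every criterion. Both claims follow from (9).

**Part (iii):** By the central limit theorem,

$$(n^{3/2}d,\ nB/\delta^2)\Rightarrow(N_1,\|N_2\|^2).$$

Here $(N_1,N_2)$ is centered Gaussian, $\operatorname{Var}N_1=\nu>0$, and $\mathbb E\|N_2\|^2=\int mr^2dq>0$. For finite $t$,

$$n^3\mathcal D(J)/\sigma^4\Rightarrow N_1^2+2tN_1\|N_2\|^2 .$$

The limit is a nonzero polynomial on the support of the Gaussian vector, so it has no atom at zero. For $t=0$ it is nonnegative. For $t>0$, the support contains a point with $N_1<0$ and $N_2\ne0$. The polynomial is negative near large multiples of that point, and hence with positive probability.

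For $t=\infty$, we have $n^{5/2}\mathcal D(J)/(\sigma^2\delta^2)\Rightarrow2N_1\|N_2\|^2$. This limit is almost surely nonzero and is negative with probability $1/2$. These limits prove the claims about $J$.

Finally, $\mathcal D(\max\{J,J_W\})$ equals $0$ when $d\le0$, and equals $\sigma^4d^2+2\sigma^2dB\ge\sigma^4d^2$ when $d>0$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Upper Bound

Since $m$ is bounded and $m\chi^\perp=\varphi-mS\varphi$, we have the pointwise bounds

$$\|\eta\|=O(\rho),\qquad \|\xi\|=O(\rho/m),\qquad \|\eta\|\,\|\xi\|=O(w).$$

They justify all the integrals below. By construction,

$$\int e\varphi^\top dq=0,\qquad \int g\varphi^\top dq=0,\qquad \int ge^\top dq=\int m\,ee^\top dq=I .$$

Thus $\int\eta\xi^\top dq=I$. We also have $\theta=(\alpha^*,\beta)$ with $\beta=\int mhe\,dq$, and $h_0=h-e^\top\beta$. The $e_j$ are orthonormal in $L^2(mq)$, so

$$\int m(\sigma^2+h_0^2)\,dq=\mathcal V_p(f)-\|\beta\|^2. \tag{10}$$

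Next, $\int\rho^2m^{-1}dq=1$ and $\int\chi_jg_j\,dq=\int\chi_j^\perp g_j\,dq=\tau_j$. Expanding (5) gives

$$Z=1-2t_n\tau_p+O(1/n)=(1-t_n\tau_p)^2+O(1/n)=nt_n^2+O(1/n). \tag{11}$$

Moreover, $\|\psi\|=\rho(1+O(n^{-1/2}))$ uniformly in $x$, so $p_n/p\to1$ uniformly. Lemma 1 therefore applies to $p_n$, with $K$ independent of $n$ and $v=O(\mathcal V_p(f))$.

Let $Q=[\,I,\,-t_nE\,]$, so that $Q\eta=\psi$. The density $p_n$ was chosen to satisfy $\|\psi\|^2q/p_n=Zm$. By (10),

$$\operatorname{tr}(Q\Omega Q^\top)=Z\bigl(\mathcal V_p(f)-\|\beta\|^2\bigr).$$

The error of the method is

$$\widehat\alpha-\alpha^*=Q(\widetilde\theta-\theta)-t_nE\beta .$$

In its expected square, the cross term is $O(t_n\|\beta\|\sqrt v\,n^{-3/2})=O(\mathcal V_p(f)n^{-2})$. Hence

$$\mathbb E\,G=\frac Zn\bigl(\mathcal V_p(f)-\|\beta\|^2\bigr)+t_n^2\|\beta\|^2+O(\mathcal V_p(f)n^{-2}).$$

By (11), this equals $t_n^2\mathcal V_p(f)(1+O(1/n))$. Comparison with (3) completes part (i).

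### C.2 An Information Inequality

Let $\vartheta:\mathcal X\to\mathbb R^b$ and $s:\mathcal X\to[0,\infty)$ be bounded, with $\|\vartheta\|^2\le\sigma^2+s$. If $s=0$, put $W=0$. Otherwise, assume that $\vartheta$ and $s$ are constant on the cells of a finite partition, and let the random function $W$ take an independent $N(0,s)$ value on each cell.

Independently of $W$, let $z$ have density $\omega^2$, where $\omega\in C_c^\infty(\mathbb R^b)$. Put

$$f=z^\top\vartheta+W,\qquad H=\int\varphi\vartheta^\top dq,\qquad \mathcal I=4\int\|\nabla\omega\|^2 .$$

**Lemma 3** *For Gaussian noise, every learner satisfies*

$$\mathbb E\|\widehat\alpha-Hz\|^2\ge\frac{(\operatorname{tr}H)^2}{n+\mathcal I}.$$

**Proof.** Condition on the learner's internal randomness. Given $z$ and the past, $y_i$ is Gaussian. Its mean $\mu_i$ is affine in $z$, and its variance $v_i$ does not depend on $z$.

Specifically, suppose the cell of $x_i$ has been visited $j$ times, and put $c=\sigma^2/(\sigma^2+js)$. If $s=0$, take $c=1$. Gaussian conditioning gives $\nabla_z\mu_i=c\,\vartheta(x_i)$ and $v_i=\sigma^2+cs\ge c(\sigma^2+s)$. Thus $\|\nabla_z\mu_i\|^2/v_i\le1$.

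The score of the joint density of $(z,y_1,\dots,y_n)$ with respect to $z$ is

$$\mathcal S=\frac{2\nabla\omega(z)}{\omega(z)}+\sum_{i=1}^n\frac{y_i-\mu_i}{v_i}\nabla_z\mu_i .$$

Given $z$, the summands are martingale differences, so $\mathbb E\|\mathcal S\|^2\le\mathcal I+n$. If the risk is finite, integration by parts in $z$ gives $\mathbb E[(\widehat\alpha-Hz)^\top\mathcal S]=\operatorname{tr}H$. The Cauchy–Schwarz inequality proves the claim. ∎

We record two facts for later use. First, $\alpha^*=Hz+\int\varphi W\,dq$. If all cells have $q$-mass at most $\epsilon$, then

$$\mathbb E\Bigl\|\int\varphi W\,dq\Bigr\|^2\le b\,\epsilon\sup s,\qquad \operatorname{Var}\int W^2dq\le2\epsilon\,(\sup s)^2. \tag{12}$$

Since $q$ is a density, the partition can be refined to make $\epsilon$ arbitrarily small.

Second, smooth truncation of a $N(0,\Sigma)$ prior gives admissible priors with $\mathcal I\to\operatorname{tr}\Sigma^{-1}$ and $\mathbb Ezz^\top\to\Sigma$. Gaussian priors may therefore be used in inequalities that involve only these two quantities.

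### C.3 Lower Bound

Suppose a learner satisfies $\mathbb EG\le\Lambda\mathcal V_p(f)$ for every $f$. Take a simple function $\chi'$ that approximates $\chi$ in $L^2(mq)$, and define

$$S'=\int\varphi\chi'^\top dq,\qquad C'=\int m(\chi'-S'^\top\varphi)(\chi'-S'^\top\varphi)^\top dq .$$

For $L>0$, apply Lemma 3 with $\vartheta=L\chi'$ and $s=L^2\|\chi'\|^2$. The residual of the random target is

$$h=Lz^\top(\chi'-S'^\top\varphi)+W-\varphi^\top\!\int\varphi W\,dq .$$

Refine the partition. By (12) and the boundedness of $m$, the last term vanishes in mean square in $L^2(mq)$. Likewise, $\alpha^*-Hz$ vanishes in mean square. Since $W$ is centered and independent of $z$, we obtain

$$\frac{L^2(\operatorname{tr}S')^2}{n+\mathcal I}\le\Lambda\Bigl(\sigma^2\!\int m\,dq+L^2\!\int m\|\chi'\|^2dq+L^2\,\mathbb E\,z^\top C'z\Bigr).$$

Divide by $L^2$, let $L\to\infty$, and then let $\chi'\to\chi$. We have $S'=\int m\chi\chi'^\top dq\to S$ and $C'\to C_p$. Also $\operatorname{tr}S=\int m\|\chi\|^2dq=1$. Therefore

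$$\Lambda\ge\frac1{(n+\mathcal I)(1+\mathbb E\,z^\top C_pz)} .$$

Choose $\Sigma=n^{-1/2}(C_p+\epsilon I)^{-1/2}$ and let $\epsilon\to0$. The denominator tends to

$$(n+\tau_p\sqrt n)(1+\tau_p/\sqrt n)=(\sqrt n+\tau_p)^2,$$

which proves part (ii). ∎

## Appendix D. Proof of Theorem 3

Rotate the basis so that $C_*=\operatorname{diag}(\gamma_1,\dots,\gamma_k,0,\dots,0)$. We use two standard facts (Evans, 2010, Section 6.5). The number $\lambda$ is the infimum of $\int\sum_j\gamma_j(\partial_j\omega)^2$ over smooth $\omega$ with compact support in the open unit ball and $\int\omega^2=1$. The first eigenfunction $\omega_1$ is smooth and positive in the open ball.

**Part (i):** Apply Lemma 3 with $s=0$ and $\vartheta=\sigma u$. Then

$$\alpha^*=Hz,\qquad \operatorname{tr}H=\sigma A,\qquad \|h\|_{L^2(q)}^2=\sigma^2\sum_{j\le k}\gamma_jz_j^2. \tag{13}$$

Give $(\sigma\sqrt{\gamma_j}\,z_j/\delta)_{j\le k}$ the density $\omega^2$, where $\omega$ nearly attains the infimum above. Give the other coordinates independent, increasingly diffuse priors. The constraint on $h$ always holds, and $\mathcal I$ approaches $4\lambda\sigma^2/\delta^2$. This proves (i).

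**Part (ii):** The lower bound follows from (i), since $n\delta^2\to\infty$.

For the upper bound, fix $\epsilon\in(0,1)$. Choose $F\in C_c^\infty(\mathbb R^k;\mathbb R^k)$ such that, in a neighborhood of the closed unit ball,

$$F_j(t)=2\sqrt{\gamma_j}\,\frac{\partial}{\partial t_j}\log\omega_1((1-\epsilon)t).$$

On the ball, the eigenvalue equation gives

$$\|F\|^2+2\sum_j\sqrt{\gamma_j}\,\partial_jF_j=-4(1-\epsilon)^2\lambda .$$

The bounded functions $u_j^\perp/\sqrt{\gamma_j}$ are orthonormal in $L^2(q)$ and orthogonal to the model. Multiply them by $\mathbf 1\{\rho>\epsilon'\}$, and orthonormalize them against $\varphi$ and one another. This gives functions $g_1,\dots,g_k$ with $\|g\|=O(\rho)$.

As $\epsilon'\to0$, the matrix $\Gamma_{jl}=\int u_jg_l\,dq$, $j,l\le k$, tends to $\operatorname{diag}(\sqrt{\gamma_j})$. Fix $\epsilon'$ so small that, on the closed ball,

$$\|F\|^2+2\sum_{j,l}\Gamma_{jl}\,\partial_lF_j\le-4(1-\epsilon)^2\lambda+\epsilon. \tag{14}$$

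Compute $\widehat\theta=(\widehat\alpha_0,\widehat\beta)$ from (2), with $p=p^*$ and $\eta=\xi=(\varphi,g)$. With $E$ again denoting zero padding, output

$$\widehat\alpha=\widehat\alpha_0+\kappa\,EF(\widehat\beta/\delta),\qquad \kappa=\frac{A\sigma^2}{n\delta}.$$

All estimates below are uniform over the admissible targets. Condition (1) holds because $\rho$ is bounded. We have $\theta=(\alpha^*,\beta)$, with $\|\beta\|\le\delta$ and $\|h_0\|_{L^2(q)}\le\delta$. For $\Delta=\widehat\theta-\theta$, Lemma 1 gives

$$\mathbb E\|\widehat\alpha_0-\alpha^*\|^2=\frac{\sigma^2A^2}n+O\Bigl(\frac{\delta^2}n+\frac1{n^2}\Bigr),$$

$$\mathbb E\Delta=O(1/n)=o(\kappa),\qquad \mathbb E[\Delta_j\Delta_{b+l}]=\frac{\sigma^2A\,\Gamma_{jl}}{n}+o(1/n).$$

Split $\Delta=\Delta'+\Delta''$ into the parts due to the noise and to $h_0$. Given the inputs, $\Delta'$ is centered Gaussian with covariance $O(1/n)$, because $\|\eta\|/w$ and $\widehat M^{-1}$ are bounded. Lemma 1 without noise gives $\mathbb E\|\Delta''\|^2=O(\delta^2/n)$. Hence

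$$\mathbb E\bigl[\|\Delta\|^2\min\{1,\|\Delta\|/\delta\}\bigr]\le\frac8\delta\,\mathbb E\|\Delta'\|^3+4\,\mathbb E\|\Delta''\|^2=o(1/n). \tag{15}$$

Expand $F(\widehat\beta/\delta)$ to first order at $\beta/\delta$. The remainder is $O(\delta^{-1}\|\Delta\|\min\{1,\|\Delta\|/\delta\})$. By (15) and the moments above,

$$\mathbb E\bigl[\Delta_jF_j(\widehat\beta/\delta)\bigr]=\kappa\sum_l\Gamma_{jl}\,\partial_lF_j(\beta/\delta)+o(\kappa).$$

Since $\mathbb E\|\Delta\|/\delta\to0$, we also have $\mathbb E\|F(\widehat\beta/\delta)\|^2=\|F(\beta/\delta)\|^2+o(1)$. Finally, $n\delta^4\to0$ implies $\delta^2/n+n^{-2}=o(\kappa^2)$. Expanding the square and using (14) gives

$$\mathbb E\,G\le\frac{\sigma^2A^2}{n}-\kappa^2\bigl(4(1-\epsilon)^2\lambda-\epsilon-o(1)\bigr).$$

As $\epsilon$ is arbitrary, (ii) follows.

**Part (iii):** For WLS with $p^*$, we have $\mathcal V_{p^*}(f)\le\sigma^2A^2+A\rho_{\max}\delta^2$. Eq. (3) gives the upper bound.

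For the lower bound, fix $\epsilon\in(0,1)$. Let $U=\{\rho\ge\rho_{\max}-\epsilon\}$, which has $q$-mass $q(U)>0$. Let $u'$ be a simple approximation of $u$ with $\|u'\|\le1$. Apply Lemma 3 with

$$s=(1-\epsilon)^2\delta^2\,\mathbf 1_U/q(U),\qquad \vartheta=\sqrt{\sigma^2+s}\;u' .$$

Use a fixed smooth prior, rescaled to the ball $\|z\|\le\epsilon\delta/(4\sigma)$. Then $\mathcal I=O(\delta^{-2})$, with a constant depending on $\epsilon$.

For large $n$ we have $s\le3\sigma^2$, and hence $\|z^\top\vartheta\|_{L^2(q)}\le\epsilon\delta/2$. Fix such an $n$ and refine the partition. By (12), $\|W\|_{L^2(q)}\to(1-\epsilon)\delta$ in probability. Thus the event $\|f\|_{L^2(q)}\le\delta$ has probability tending to one. On this event $f$ is admissible and $\|\alpha^*\|\le\delta$.

Project the learner's output onto the ball of radius $\delta$. On the event, this does not increase its error. Off the event, its distance from $Hz$ is at most $2\delta$. Apply Lemma 3 to the projected learner, use (12), and then let $u'\to u$. This gives

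$$R_n(\delta)\ge\frac{\bigl(\int\rho\sqrt{\sigma^2+s}\,dq\bigr)^2}{n+O(\delta^{-2})}
\ge\frac{\sigma^2A^2+A(\rho_{\max}-\epsilon)(1-\epsilon)^2\delta^2-O(\delta^4)}{n+O(\delta^{-2})}.$$

The extra term in the denominator changes the value by $O(n^{-2}\delta^{-2})=o(\delta^2/n)$. Letting $\epsilon\to0$ proves (iii). ∎

## Appendix E. Proof of Lemma 2

The risk of a batch linear method is $V+\mathcal Q(f)$, where $V=\sigma^2\mathbb E\operatorname{tr}(LL^\top)$ and

$$\mathcal Q(f)=\mathbb E\bigl\|L(f(x_i))_{i\le n}-\alpha^*\bigr\|^2 .$$

Suppose its worst-case risk is finite, and write that risk as $V+c\delta^2$. Then $\sqrt{\mathcal Q}$ is a seminorm that vanishes on the model. By homogeneity, $\mathcal Q(f)\le c\|h\|_{L^2(q)}^2$ for all $f$. The worst-case risk therefore bounds the average risk under any prior with $\mathbb E\|h\|_{L^2(q)}^2\le\delta^2$.

In the family (13), take independent Gaussian coordinates with $\operatorname{Var}z_j=\delta^2/(\sigma^2\tau_*\sqrt{\gamma_j})$ for $j\le k$. Let the other variances tend to infinity. Then $\mathbb E\|h\|_{L^2(q)}^2=\delta^2$ and $\mathcal I\to\tau_*^2\sigma^2/\delta^2$. Lemma 3 gives the first claim.

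For the second, normalize $\int\omega_1^2=1$. Integration by parts and the Cauchy–Schwarz inequality give

$$\tau_*=-2\int\omega_1\sum_j\sqrt{\gamma_j}\,t_j\,\partial_j\omega_1\,dt\le2\sqrt\lambda\,\Bigl(\int\|t\|^2\omega_1^2\,dt\Bigr)^{1/2}<2\sqrt\lambda .\qquad∎$$
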